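# An elementary proof of the limit laws for the χ²-divergence test of independence in copula models

Claude

*Autonomous unpublished manuscript*

**Key Words:** copula; χ²-divergence; test of independence; multivariate rank statistics; semiparametric estimation.

**Abstract.** We give a short, self-contained proof of the chi-square limit of the Bouzebda–Keziou test of independence. The same argument gives the limit laws of the estimate, and of the statistic under the alternative. It rests on one inequality for the rank of a single observation and uses no empirical process theory. Three of the six original regularity conditions turn out to be unnecessary. As in the original proof, the statistic is evaluated at the consistent maximizer of the criterion. An example shows that the chi-square limit can fail otherwise.

## 1 Introduction and motivations

In many parametric families of copulas, independence corresponds to an end point of the parameter set, and the pseudo-likelihood ratio then has a nonstandard limit. Bouzebda and Keziou (2008), hereafter BK, proposed to maximize a dual form of the χ²-divergence over a larger parameter set. Their main result is that the resulting statistic is asymptotically $\chi^2_1$ under independence. They also obtain the strong consistency and asymptotic normality of the maximizer, and a normal limit for the statistic under a fixed alternative.

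Their proof imports four results:

- the law of the iterated logarithm for the empirical copula of Deheuvels (1979), applied through the bivariate integration by parts of Fermanian et al. (2004);
- the strong law for rank statistics of Genest et al. (1995);
- a variance identity at independence, from the same paper;
- the central limit theorem for rank statistics in Tsukahara (2005).

The extension to other divergences in Bouzebda and Keziou (2010) follows the same route. The central limit theorem goes back to Ruymgaart et al. (1972) and Ruymgaart (1974). Its classical proof controls all the ranks simultaneously, through weighted and linear bounds on empirical distribution functions. A second approach, due to Fermanian et al. (2004) and extended to unbounded scores by Berghaus et al. (2017), requires the weak convergence of the empirical copula process and some smoothness of the copula.

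In the present article we look at one rank at a time. Given the value of an observation, its rank is one plus a binomial variable. This gives a bound, inequality (5.3), on the error made by replacing that observation with its normalized rank. The bound yields an almost sure rate at once. By symmetry, it also reduces the linearization of a rank statistic to the ordinary delta method for the first observation. None of the four results above is invoked, and the only limit theorems we use are the classical ones for sums of independent real variables.

Several ingredients are old. The linearization is that of Chernoff and Savage (1958). Conditioning on one observation is a device of Hájek (1968). The count of indices in Step 5 of the appendix is as in Hoeffding (1948). The statement of Lemma 5.1(ii) is essentially the known central limit theorem just mentioned. Our contribution is its proof through (5.3), and the reduction of all of BK's limit theorems to this one lemma.

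Section 2 describes the estimate and Section 3 the test, with theorems and conditions numbered as in BK. Section 4 concludes. The proofs are in the appendix.

## 2 The estimate based on χ²-divergence

Let $\{C_\theta;\ \theta\in\Theta\subseteq\mathbb R\}$ be a family of copulas with densities $c_\theta$ on $I:=(0,1)^2$. Independence corresponds to a value $\theta_0$, with $c_{\theta_0}\equiv1$, which is a limit of other points of $\Theta$. The functions $c_\theta$ are extended beyond $\Theta$, where they may take negative values. Let $\Theta_e$ be the set of $\theta$ for which $1/c_\theta$ is Lebesgue integrable. For $\theta\in\Theta_e$ and $u=(u_1,u_2)\in I$, set

$$m(\theta,u):=\int_I\Big(\frac1{c_\theta(v)}-1\Big)dv-\frac12\Big(\frac1{c_\theta(u)^2}-1\Big).\tag{2.1}$$

Primes denote derivatives in $\theta$, and $\partial_j$ denotes the derivative in $u_j$.

We observe independent copies $(X_{1k},X_{2k})$, $1\le k\le n$, of a vector with continuous margins $F_1,F_2$ and copula $C:=C_{\theta_T}$, where $\theta_T$ is interior to $\Theta_e$. With $F_{jn}$ the marginal empirical distribution functions, put

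$$U_{jk}:=F_j(X_{jk}),\quad V_{jk}:=F_{jn}(X_{jk}),\quad U_k:=(U_{1k},U_{2k}),\quad V_k:=(V_{1k},V_{2k}).$$

Let $P_n$ and $C_n$ be the empirical measures of the $U_k$ and of the $V_k$. As in BK, integrals are taken over the open square $I$. The points $V_k$ having a coordinate equal to $1$, of which there are at most two, therefore do not contribute (see also Remark 5.1). Define

$$M_n(\theta):=\int m(\theta,\cdot)\,dC_n,\qquad M(\theta):=\int m(\theta,\cdot)\,dC.$$

Then $M(\theta_T)=\frac12\int(1/c_{\theta_T}-1)^2dC$ is the divergence $\chi^2(\theta_0,\theta_T)$. Expanding a square gives the only form of duality we need:

$$M(\theta_T)-M(\theta)=\frac12\int\Big(\frac1{c_\theta}-\frac1{c_{\theta_T}}\Big)^2dC.\tag{2.2}$$

**Definition 2.1.**

(i) $\mathscr Q$ is the class of continuous functions $q$ on $[0,1]$, positive on $(0,1)$, symmetric about $1/2$ and nondecreasing on $[0,1/2]$, with $\int_0^1q^{-2}<\infty$.

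(ii) $\mathscr R$ is the class of positive functions $r$ on $(0,1)$, symmetric about $1/2$ and nonincreasing on $(0,1/2]$, such that for every small $\beta>0$ there is a constant $K_\beta$ with $r(\beta t)\le K_\beta r(t)$ on $(0,1/2]$.

(iii) A function $h$ on $I$ is *regular* if its partial derivatives exist and there are $r_j,\tilde r_j\in\mathscr R$ and $q_j\in\mathscr Q$ such that, for $j=1,2$,

$$|\partial_jh(u)|\le D_j(u):=\tilde r_j(u_j)\,r_{3-j}(u_{3-j}),\qquad\int q_j(u_j)D_j(u)\,dC(u)<\infty.$$

In (ii), BK print "increasing", although their examples decrease. That reading is covered as well, since such a function is bounded and may be replaced by a constant.

We use the following conditions of BK.

**(C.1)** There are $r_{j,\ell}\in\mathscr R$ such that $R_\ell(u):=r_{1,\ell}(u_1)r_{2,\ell}(u_2)$ belongs to $L^2(C)$ for $\ell=1,2,3$, and

$$|m'(\theta_T,\cdot)|\le R_1,\qquad|m''(\theta_T,\cdot)|\le R_2,\qquad|m'''(\theta,\cdot)|\le R_3$$

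for all $\theta$ in an open interval $N(\theta_T)\subseteq\Theta_e$ containing $\theta_T$.

**(C.3)** For each $\theta$, the function $m'(\theta,\cdot)$ is continuously differentiable and regular.

Their condition (C.2), that $m'(\theta_T,\cdot)$ has bounded variation, is not needed. For a regular $h\in L^2(C)$, set

$$h_j(t):=\int\big(\mathbf 1_{\{t\le u_j\}}-u_j\big)\,\partial_jh(u)\,dC(u),\qquad v(h):=\operatorname{Var}\big[h(U_1)+h_1(U_{11})+h_2(U_{21})\big].$$

BK omit the centering $-u_j$. Whenever their integrals converge, this changes $h_j$ by a constant and leaves $v(h)$ unchanged. Finally, put

$$\psi:=m'(\theta_T,\cdot),\qquad\Sigma^2:=v(\psi),\qquad\Xi:=-\int m''(\theta_T,\cdot)\,dC.$$

Throughout, $\Xi\ne0$. This is implicit in BK, who divide by $\Xi$, and explicit in Bouzebda and Keziou (2010).

**Theorem 2.1.** *Under (C.1) and (C.3), there is a nonrandom interval $J=[\theta_T-\eta,\theta_T+\eta]$, with $\eta>0$, having the following properties.*

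*(a) Almost surely, for all large $n$, $M_n$ has a unique maximizer $\hat\theta_n$ on $J$. It satisfies $M_n'(\hat\theta_n)=0$, and $\hat\theta_n-\theta_T=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. In particular, $\hat\theta_n$ is eventually interior to $\{|\theta-\theta_T|\le n^{-1/3}\}$ and maximizes $M_n$ there.*

*(b) $\sqrt n(\hat\theta_n-\theta_T)\xrightarrow{d}N(0,\Sigma^2/\Xi^2)$.*

## 3 The test based on χ²-divergence

The statistic for testing $\mathscr H_0:\theta_T=\theta_0$ against $\mathscr H_1:\theta_T\ne\theta_0$ is

$$\mathbf T_n=\mathbf T_n(\theta_0,\hat\theta_n):=2nM_n(\hat\theta_n)=2n\sup_JM_n.$$

Under $\mathscr H_1$ we use the following part of BK's last condition.

**(C.6)** The function $m(\theta_T,\cdot)$ is regular and belongs to $L^2(C)$.

We need neither their condition (C.4), which controls $\partial_jm$ and $m'\,\partial_jm\;c_\theta$ near $\theta_0$, nor (C.5), which dominates $m'$ near $\theta_T$.

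**Theorem 3.1.** *Under (C.1), (C.3) and $\mathscr H_0$, we have $\mathbf T_n\xrightarrow{d}\chi^2_1$.*

**Theorem 3.2.** *Under (C.1), (C.3), (C.6) and $\mathscr H_1$,*

$$\sqrt n\Big(\frac{\mathbf T_n}{2n}-\chi^2(\theta_0,\theta_T)\Big)\xrightarrow{d}N(0,\sigma^2_{\chi^2}),\qquad\sigma^2_{\chi^2}:=v\big(m(\theta_T,\cdot)\big).$$

**Remark 3.1.** BK write the statistic as $\mathbf T_n^*:=2n\sup_{\Theta_e}M_n$, and their proofs take this supremum to be attained at the point $\hat\theta_n$ of Theorem 2.1(a). If it is attained at any consistent estimate, that estimate lies in $J$ with probability tending to one. Then $P(\mathbf T_n^*=\mathbf T_n)\to1$, and Theorems 3.1 and 3.2 hold for $\mathbf T_n^*$.

**Remark 3.2.** Without this identification, the chi-square limit for $\mathbf T_n^*$ is false in general, even for an identifiable family satisfying all six conditions of BK. Take nonzero smooth functions $b_1,b_2$ with compact support in $(0,1)$, such that $|b_i|\le1/2$ and $\int b_i=\int b_1b_2=0$. Put $f_i(u):=b_i(u_1)b_i(u_2)$ and

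$$c_\theta:=1+\frac{\theta f_1+\theta^3f_2}{1+\theta^4},\qquad\theta\in\Theta=\Theta_e=\mathbb R,\qquad\theta_T=\theta_0=0.$$

These are distinct copula densities, all at least $3/4$. The function $m$ and each of its derivatives are bounded, and $\partial_jm$ vanishes at $\theta=0$ and outside a fixed compact subset of $I$. Hence BK's conditions hold, with $\psi=f_1$ and $\Xi=\int f_1^2>0$.

The substitution $\theta\mapsto1/\theta$ exchanges $f_1$ and $f_2$ and preserves the family. Applying (5.8) below in both parametrizations gives

$$\mathbf T_n^*\ge\max_{i=1,2}\frac{\big(\sum_kf_i(U_k)\big)^2}{n\int f_i^2}+o_P(1).$$

Since $\int f_1f_2=0$, the two ratios converge jointly to independent $\chi^2_1$ variables. At nominal level $\alpha$, the lower limit of the rejection probability of $\mathbf T_n^*$ is therefore at least $1-(1-\alpha)^2>\alpha$.

## 4 Conclusion

The limit theory of the χ²-divergence test follows from a bound on one binomial rank and the local concavity of the criterion. The same bound gives the almost sure statement and the normal limits, so neither bounded variation nor a law of the iterated logarithm is required. The variance identity behind the chi-square law comes directly from the uniform margins of the $c_\theta$.

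## 5 Appendix

All three theorems follow from one lemma. The letters $K$ and $\kappa$ denote finite constants, independent of $n$, which may change from line to line.

**Lemma 5.1.** *Let $h\in L^2(C)$ be regular. Then $h_1,h_2$ belong to $L^2(0,1)$ and have mean zero, and:*

*(i) for every $\varepsilon>0$, $\int h\,d(C_n-C)=O(n^{-1/2+\varepsilon})$ almost surely;*

*(ii) we have*

$$\sqrt n\int h\,d(C_n-C)=\frac1{\sqrt n}\sum_{k=1}^n\Big\{h(U_k)-\int h\,dC+h_1(U_{1k})+h_2(U_{2k})\Big\}+o_P(1).$$

*In particular, the left side converges in distribution to $N(0,v(h))$.*

**Proof of Lemma 5.1.** Let $\delta(t):=\min(t,1-t)$. For $q\in\mathscr Q$, monotonicity gives $\delta(t)q(t)^{-2}\le\int q^{-2}$. Hence

$$G(u):=\sum_{j=1}^2\delta(u_j)^{1/2}D_j(u)$$

is $C$-integrable. As a function of $t$, the kernel $\xi(s,t):=\mathbf 1_{\{t\le s\}}-s$ has mean zero and $L^2$ norm at most $\delta(s)^{1/2}$. The claims on $h_j$ follow from Minkowski's inequality and Fubini's theorem.

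For $r\in\mathscr R$ and $x\ge1$, iterating $r(\beta t)\le K_\beta r(t)$ a total of $\lceil\log x/\log(1/\beta)\rceil$ times gives

$$r(s)\le Kx^\kappa r(t)\qquad\text{whenever }\delta(s)\ge\delta(t)/x.\tag{5.1}$$

*Step 1: one rank.* Put $\alpha_j(s):=n^{-1/2}\sum_l\xi(s,U_{jl})$ and $Z_{jk}:=\alpha_j(U_{jk})$, so that $Z_{jk}=\sqrt n(V_{jk}-U_{jk})$ almost surely. Set

$$\tau_{jk}:=\Big(\delta(U_{jk})+\frac1n\Big)^{1/2},\qquad\Gamma_k:=1+\max_j\frac{|Z_{jk}|}{\tau_{jk}},\qquad\Lambda:=\max_{j,k}\frac{\tau_{jk}}{\delta(U_{jk})^{1/2}}\ge1.$$

A union bound gives $P(\Lambda^2>1+x)\le4/x$, so $\Lambda=O_P(1)$.

Given $U_k$, the ratio $Z_{jk}/\tau_{jk}$ is a sum of $n$ terms bounded by $1$ in absolute value. The term $l=k$ is constant. The others are independent and centered, with total variance at most $1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $E[\exp(\pm Z_{jk}/\tau_{jk})\mid U_k]\le e^2$. Therefore

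$$E\big[e^{\Gamma_k}\mid U_k\big]\le4e^3.\tag{5.2}$$

*Step 2: the main inequality.* Let $\Delta_k:=\sqrt n\{h(V_k)-h(U_k)\}$ if $V_k\in I$, and $\Delta_k:=0$ otherwise. We claim that

$$|\Delta_k|+\sum_j|\partial_jh(U_k)\,Z_{jk}|\le K\Lambda\,\Gamma_k^\kappa\,G(U_k).\tag{5.3}$$

For the sum, this follows from $|Z_{jk}|\le\Lambda\Gamma_k\delta(U_{jk})^{1/2}$. To bound $\Delta_k$, suppose $V_k\in I$. Then $d:=\delta(V_{jk})\ge1/n$, so

$$\tau_{jk}^2\le d+|V_{jk}-U_{jk}|+\frac1n\le2d+\Gamma_k\tau_{jk}\sqrt d.$$

Since $\Gamma_k\ge1$, this forces $\tau_{jk}\le2\Gamma_k\sqrt d$. Thus $\delta(V_{jk})\ge\delta(U_{jk})/(4\Gamma_k^2)$. By concavity of $\delta$, the same lower bound holds at every point between $U_{jk}$ and $V_{jk}$. By (5.1), we then have $|\partial_jh|\le K\Gamma_k^\kappa D_j(U_k)$ on the rectangle with opposite corners $U_k$ and $V_k$. The mean value theorem, applied in each coordinate, gives (5.3).

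*Step 3: proof of (i).* By the Borel–Cantelli lemma, $\max_{k\le n}Y_k=o(n)$ almost surely for identically distributed integrable $Y_k\ge0$. Take $Y_k=h(U_k)^2$. Since at most two of the $V_k$ lie outside $I$,

$$\sqrt n\int h\,d(C_n-C)=\sqrt n\int h\,d(P_n-C)+\frac1n\sum_k\Delta_k+o(1)\quad\text{a.s.}\tag{5.4}$$

The first term on the right is $o(n^\varepsilon)$ almost surely, by Kolmogorov's variance criterion, because $\sum_kk^{-1-2\varepsilon}<\infty$.

Taking $Y_k=\delta(U_{jk})^{-1/(1+\varepsilon)}$ gives $\Lambda=O(n^\varepsilon)$ almost surely. By (5.2) and Borel–Cantelli, $\max_k\Gamma_k\le3\log n$ for all large $n$. Also, $n^{-1}\sum_kG(U_k)$ converges by the strong law. So (5.3) shows that the second term in (5.4) is $O(n^\varepsilon\log^\kappa n)$ almost surely. As $\varepsilon$ is arbitrary, (i) follows.

*Step 4: the delta method for one observation.* Put $\rho_k:=\Delta_k-\sum_j\partial_jh(U_k)Z_{jk}$. The function $h$ is differentiable at $C$-almost every point. This is immediate for the functions in (C.3), and holds in general because $h$ is locally Lipschitz (Rademacher's theorem) and $C$ has a density.

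Condition on $U_1=u$, where $u$ is such a point. By (5.2), the $Z_{j1}$ are bounded in probability, so differentiability at $u$ gives $\rho_1\to0$ in probability. By (5.2) and (5.3),

$$E\big[(\rho_1/\Lambda)^2\mid U_1=u\big]\le KG(u)^2.$$

Hence $E[\,|\rho_1|/\Lambda\mid U_1=u]$ tends to $0$ and is at most $KG(u)$. By symmetry and dominated convergence,

$$E\Big[\frac1{n\Lambda}\sum_k|\rho_k|\Big]=E\big[|\rho_1|/\Lambda\big]\longrightarrow0.$$

Since $\Lambda=O_P(1)$, we obtain

$$\frac1n\sum_k\Delta_k=\sum_j\int\partial_jh(u)\,\alpha_j(u_j)\,dP_n(u)+o_P(1).$$

*Step 5: replacing $P_n$ by $C$.* We have $\int\partial_jh(u)\,\alpha_j(u_j)\,dC(u)=n^{-1/2}\sum_lh_j(U_{jl})$. In view of (5.4), it remains to show that

$$A_n(g):=\int g(u)\,\alpha_j(u_j)\,d(P_n-C)(u)$$

tends to $0$ in probability for $g=\partial_jh$.

Suppose first that $g$ is bounded. Then $A_n(g)=n^{-3/2}\sum_{k,l}H(U_k,U_l)$, where

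$$H(u,v):=g(u)\xi(u_j,v_j)-\int g(z)\xi(z_j,v_j)\,dC(z)$$

is bounded and has mean zero in each argument. In the expansion of $EA_n(g)^2$, a term vanishes if one of its four indices differs from the other three. At most $3n^2$ terms remain, so $EA_n(g)^2=O(1/n)$.

For general $g$, the bound on $Z_{jk}$ in Step 2, together with (5.2) and $E\alpha_j(s)^2\le\delta(s)$, gives

$$E\big[|A_n(g)|/\Lambda\big]\le K\int|g(u)|\,\delta(u_j)^{1/2}\,dC(u).$$

Split $\partial_jh$ according to whether $|\partial_jh|\le\lambda$ or not. The two bounds give

$$\limsup_nE\big[|A_n(\partial_jh)|/\Lambda\big]\le K\int_{\{|\partial_jh|>\lambda\}}G\,dC.$$

The right side tends to $0$ as $\lambda\to\infty$. Since $\Lambda=O_P(1)$, this proves (ii). ∎

**Proof of Theorem 2.1.** Put $R:=R_1+R_2+R_3$ and $w:=\sum_{j,\ell}r_{j,\ell}^2$, so that $R(u)\le w(u_1)+w(u_2)$. Each $r_{j,\ell}$ is bounded below by a positive constant, and $C$ has uniform margins. Hence (C.1) gives $L:=2\int_0^1w<\infty$. The ranks in each coordinate are a permutation of $1,\dots,n$, and $w$ decreases on $(0,1/2]$ and then increases. Therefore

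$$\int R\,dC_n\le\frac2n\sum_{i=1}^{n-1}w(i/n)\le L,\qquad\int R\,dC\le L.\tag{5.5}$$

In particular, $|M_n'''|\le L$ on $N(\theta_T)$. Integrating Taylor's formula for $m$ against $C$ gives

$$M(\theta_T+t)-M(\theta_T)=t\int\psi\,dC-\tfrac12\Xi t^2+O(|t|^3).\tag{5.6}$$

By (2.2) the left side is never positive. So $\int\psi\,dC=0$ and $\Xi>0$.

For $\theta\in N(\theta_T)$, Taylor's formula bounds $|m'(\theta,\cdot)|$ by a multiple of $R$. By (C.3), Lemma 5.1 applies to this function. For $S_n:=M_n'(\theta_T)$ it gives

$$S_n=O(n^{-1/2+\varepsilon})\ \text{ a.s.},\qquad\sqrt n\,S_n\xrightarrow{d}N(0,\Sigma^2).$$

Next, $m''(\theta_T,\cdot)$ differs from $\{m'(\theta_T+t,\cdot)-\psi\}/t$ by at most $|t|R$. Lemma 5.1(i) and (5.5) give $\limsup_n|M_n''(\theta_T)+\Xi|\le2L|t|$ almost surely. Letting $t\to0$ along a sequence, we get $M_n''(\theta_T)\to-\Xi$ almost surely.

Choose $0<\eta\le\Xi/(4L)$ with $J\subset N(\theta_T)$. Almost surely, for all large $n$, we have $M_n''\le-\Xi/2$ on $J$ and $2|S_n|/\Xi<\eta$. Then $M_n$ is strictly concave on $J$, and $M_n'$ has a zero $\hat\theta_n$ with $|\hat\theta_n-\theta_T|\le2|S_n|/\Xi$. This proves (a).

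Between $\theta_T$ and $\hat\theta_n$ we have $M_n''=-\Xi+o(1)$ uniformly. Expanding $M_n'$ and $M_n$ about $\hat\theta_n$ gives, almost surely,

$$\hat\theta_n-\theta_T=\frac{S_n}{\Xi+o(1)},\qquad2n\{M_n(\hat\theta_n)-M_n(\theta_T)\}=\frac{nS_n^2}{\Xi+o(1)}.\tag{5.7}$$

The first identity proves (b). ∎

**Proof of Theorem 3.1.** Here $C$ is Lebesgue measure and $m(\theta_0,\cdot)=0$. We shall show that $\Xi=\int\psi^2$ and $\psi_1=\psi_2=0$. Then (5.7) and Lemma 5.1(ii) give

$$\mathbf T_n=\frac{\big(\sum_k\psi(U_k)\big)^2}{n\int\psi^2}+o_P(1)\xrightarrow{d}\chi^2_1.\tag{5.8}$$

Let $\theta=\theta_0+t$ tend to $\theta_0$ along a sequence in $\Theta\setminus\{\theta_0\}$. Put $g_t:=1/c_\theta-1$, which exceeds $-1$ almost everywhere, and $a_t:=\int g_t$. By (2.2) and (5.6), $\int(g_t/t)^2\to\Xi$. So $a_t/t$ is bounded, and we may assume that it converges to some $b$.

Definition (2.1) reads

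$$g_t\,(1+g_t/2)=a_t-m(\theta,\cdot).$$

Here $1+g_t/2>1/2$, $|m(\theta,\cdot)|\le K|t|R$, and $R$ is bounded away from $0$. Hence $|g_t/t|\le KR$. It follows that $c_\theta\to1$ and $g_t/t\to b-\psi$ almost everywhere.

Since $c_\theta$ has uniform margins and $g_tc_\theta=1-c_\theta$, every bounded measurable $\phi$ satisfies

$$0=\int\phi(u_j)\,\frac{g_t(u)}t\,c_\theta(u)\,du\longrightarrow\int\phi(u_j)\{b-\psi(u)\}\,du.$$

To justify the limit, note that the integrand is dominated by $K\{w(u_1)+w(u_2)\}c_\theta(u)$. This bound converges almost everywhere, and both it and its limit have integral $KL$. Fatou's lemma, applied to the bound plus or minus the integrand, gives the convergence (Pratt, 1960).

Taking $\phi=1$ gives $b=\int\psi=0$. By dominated convergence, $\Xi=\lim\int(g_t/t)^2=\int\psi^2$.

For general $\phi$ we get $\int_0^1\psi(u_1,u_2)\,du_2=0$ for almost every $u_1$. We may differentiate under this integral. Indeed $|\partial_1\psi|\le\tilde r_1(u_1)r_2(u_2)$, where $\tilde r_1$ is locally bounded and, under independence, $r_2$ is integrable by (C.3). Thus $\int_0^1\partial_1\psi\,du_2=0$, and $\psi_1=0$ by Fubini's theorem. In the same way $\psi_2=0$. ∎

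**Proof of Theorem 3.2.** By (5.7), $\mathbf T_n/(2n)=M_n(\theta_T)+O_P(1/n)$. Since $M(\theta_T)=\chi^2(\theta_0,\theta_T)$, the result is Lemma 5.1(ii) for $h=m(\theta_T,\cdot)$. ∎

**Remark 5.1.** The proofs also apply when the ranks are divided by $n+1$. In that case every $V_k$ lies in $I$, we have $\delta(V_{jk})\ge1/(2n)$, and $\sqrt n(V_{jk}-U_{jk})$ differs from $Z_{jk}=\alpha_j(U_{jk})$ by at most $n^{-1/2}\le\tau_{jk}$. Only the constants in Step 2 and in (5.5) change.
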